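# Sharp Analysis for Dense Spin Systems: Counting and Sampling in Polynomial Time at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense spin systems, in which each of $n$ sites interacts weakly with all the others, are basic models in statistical physics and probabilistic inference. Their partition function $Z$ can be approximated efficiently at high temperature and for pairwise binary interactions. In general, known polynomial-time algorithms determine $Z$ only within a factor $\exp(n^{1-o(1)})$. We give a fully polynomial randomized approximation scheme (FPRAS) and a polynomial-time sampler for every fixed arity and every fixed temperature, with arbitrary alphabets and external fields. The proof treats the mean-field variational problem as a KL-regularized contextual bandit and adapts the second-order, on-policy analysis of Zhao, Ye, Gu and Zhang (2024). We show that this nonconcave problem can be solved globally in time polynomial in $1/\epsilon$, and that its value determines $\log Z$ within $O(\log n)$. We also prove a matching lower bound for the latter error.

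## 1 Introduction

A spin system gives a configuration $\sigma$ of $n$ labels a weight proportional to $e^{H(\sigma)}$. Computing the total weight $Z$ and sampling from the normalized distribution are the two basic tasks of inference. A system is *dense* when $H$ is a sum of $r$-site interactions of size $O(n^{1-r})$, so that energy and entropy have the same order. Examples include Potts models on dense graphs, tensor Ising models, and dense constraint satisfaction problems at positive temperature.

Dense systems have phase transitions, and local Markov chains can need exponential time at low temperature. Variational methods avoid this obstacle, but their accuracy is low. At fixed temperature, additive error $\epsilon n$ in $\log Z$ takes time $n^{O(1/\epsilon^2)}$ (Risteski, 2016) or $2^{\widetilde O(1/\epsilon^2)}$ (Jain et al., 2018a,b, 2019). In polynomial time, these bounds give an error of roughly $n/\sqrt{\log n}$.

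The main exception is the pairwise binary case. There, only a bounded number of eigenvalues of the interaction matrix are large, and the spectral algorithm of Koehler et al. (2022) approximates $Z$ to any relative accuracy. That algorithm relies on the energy being a quadratic form. To our knowledge, the following question has remained open, even for three-site interactions between binary spins:

> *Can every dense spin system be counted and sampled in polynomial time at every fixed temperature?*

In this paper, we show that the answer is yes. Our starting point is the analysis of KL-regularized bandits by Zhao et al. (2024). They observe that a reward error costs only its *square*, averaged over actions drawn from a nearby Gibbs policy. Sampling from an intermediate policy then makes the price of coverage additive. We regard sites as contexts and labels as actions, and apply both observations to a reward that depends on the policy itself.

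### 1.1 Our Contributions

Let $\eta\ge1$ be the inverse temperature, $r$ the arity, $q$ the alphabet size, and $K=\eta r$.

- In Section 3, we maximize the mean-field objective to accuracy $\epsilon$ in time $e^{O(K^4)}\epsilon^{-O(K^2)}(nq)^r$. Earlier general algorithms are exponential in $1/\epsilon^2$.
- We prove that the mean-field approximation to $\log Z$ has error $O(K^2\log n+K^{12})$, whatever the alphabet and the external fields. For $r=2$, we show that the leading term is optimal in both $\eta$ and $n$.
- In Section 4, we obtain our main result: an FPRAS and a sampler whose running time, apart from the dependence on accuracy, is $e^{O(K^{12})}n^{O(K^2)}q^{O(r)}$.

### 1.2 Previous Understanding of the Mean-Field Approximation

Chatterjee and Dembo (2016) and Basak and Mukherjee (2017) gave general conditions for an error of $o(n)$. For dense systems, Jain et al. (2019) obtained $O(n^{2/3})$ by correlation rounding. Augeri (2021) bounded the error by a width of the set of gradients of $H$, which can be of order $\sqrt n$ here. Eldan (2020) obtained logarithmic error for quadratic interactions of bounded rank. Eldan and Gross (2018) and Austin (2019) approximated such Gibbs measures by mixtures of product measures. An FPRAS needs more than these results provide: logarithmic error without a rank assumption, and an efficient way to find the best product measure.

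## 2 Additional Related Work

**Approximate counting.** Jerrum and Sinclair (1993) gave an FPRAS for ferromagnetic Ising models. Polynomial interpolation handles general interactions at sufficiently high temperature (Barvinok, 2016). Our last step is the reduction of Sinclair and Jerrum (1989), which turns polynomial-factor estimates into an FPRAS.

**Related techniques.** Describing an unknown distribution by a few multiplicative updates is a standard idea (Trevisan et al., 2009; Hardt and Rothblum, 2010). Decomposing a measure through Gaussian observations follows Eldan (2020) and El Alaoui and Montanari (2022). Our proof that typical configurations nearly solve the mean-field equations adapts Chatterjee (2007). The new step shows that an approximate solution of these equations can be located to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ nats, using an efficiently samplable code. This is analogous to the finite dimensionality of invariant sets of compact maps (Mallet-Paret, 1976).

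## 3 The KL-Regularized Mean-Field Problem

In this section, we define the model, give a lower bound on the mean-field error, and then present our algorithm and its analysis.

### 3.1 Problem Setup

Let $\mathcal A$ be an alphabet of size $q\ge2$, and let $\Omega=[n]\times\mathcal A$. A *policy* $\pi$ gives a distribution $\pi(\cdot|i)$ on $\mathcal A$ for each site $i$. We identify it with the distribution $\pi(i,a)=\pi(a|i)/n$ on $\Omega$. Norms, inner products and KL divergences of policies refer to this distribution. We write $\pi^\otimes$ for the product law $\prod_i\pi(\cdot|i)$ on $\mathcal A^n$. A configuration $\sigma\in\mathcal A^n$ is also viewed as a deterministic policy.

**Definition 3.1 (Dense spin system).** An instance consists of a reference policy $\pi_0$, a number $\eta\ge1$, and a symmetric function $W:\Omega^r\to[-1,1]$, where $r\ge2$. The function $W$ vanishes whenever two arguments share a site. Define

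$$R_\pi(z)=\mathbb E_{z_2,\dots,z_r\sim\pi}W(z,z_2,\dots,z_r),\qquad U(\pi)=\tfrac1r\langle\pi,R_\pi\rangle,$$

where the draws are independent. The partition function and the Gibbs measure are

$$Z=\sum_\sigma\pi_0^\otimes(\sigma)e^{\eta nU(\sigma)},\qquad \mu(\sigma)=\pi_0^\otimes(\sigma)e^{\eta nU(\sigma)}/Z.$$

**Remark 3.2.** For $n\ge 2r$, this covers every Hamiltonian $\sum_{|S|\le r}J_S(\sigma_S)$ with $|J_S|\le\beta n^{1-|S|}$ for $|S|\ge2$, with $\eta=O_r(1+\beta)$. Split each lower-order term equally among its supersets of size $r$, and absorb the single-site terms into $\pi_0$. These terms are unrestricted, and $\pi_0$ may have zeros. All policies below are supported within the support of $\pi_0$.

The mean-field objective is

$$Q(\pi)=U(\pi)-\eta^{-1}\mathrm{KL}(\pi\|\pi_0),\qquad Q^*=\max_\pi Q(\pi).$$

Both $U(\pi)$ and $R_\pi$ are affine in each $\pi(\cdot|i)$ separately. The linear part of $nU(\pi)$ in $\pi(\cdot|i)$ is $R_\pi(i,\cdot)$, which does not depend on $\pi(\cdot|i)$. In particular, $\mathbb E_{\pi^\otimes}U(\sigma)=U(\pi)$, and so

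$$\log Z-\eta nQ(\pi)=\mathrm{KL}(\pi^\otimes\|\mu)\ge0.\tag{1}$$

**Definition 3.3 (Soft best response).** For $f:\Omega\to\mathbb R$, let $\pi_f(a|i)\propto\pi_0(a|i)e^{f(i,a)}$. The soft best response to $\pi$ is $\mathcal B\pi=\pi_{\eta R_\pi}$. The *residual* of $\pi$ is $\xi(\pi)=\mathrm{KL}(\pi\|\mathcal B\pi)$.

Optimizing one site at a time shows that every maximizer of $Q$ has residual zero. Under $\mu$, the conditional law of $\sigma_i$ given the other labels $\sigma_{-i}$ is $\mathcal B\sigma(\cdot|i)$.

Throughout, $K=\eta r$, so $K\ge\max\{r,2\eta\}$. Constants in $O(\cdot)$ are absolute in all formal statements and proofs. Running times count real arithmetic operations, including $\exp$, $\log$, and uniform or Gaussian draws.

### 3.2 Lower Bound

**Theorem 3.4.** For every $\eta\ge50$ there is $C_\eta$ such that, for every $n$, some instance with $r=2$ satisfies

$$\log Z-\eta nQ^*\ge10^{-4}\eta^2\log n-C_\eta.$$

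The instance has an approximate continuous symmetry that every good product measure breaks in $\Omega(\eta^2)$ directions. Its alphabet may depend on $n$.

### 3.3 The Proposed Algorithm

Set

$$\gamma=\frac1{32K^2+1},\qquad\theta_t=(1-\gamma/4)^t.$$

**Algorithm 1: On-Policy Tilting (OPT).** The input is an instance and a number of steps $T$.

1. Set $f_0=0$. At all times, write $\pi_t=\pi_{f_t}$.
2. For $t=0,\dots,T-1$:
   - Draw a tuple $\tau_t\in\Omega^{r-1}$ of independent samples from $\pi_t$.
   - Draw $\alpha_t\sim\mathcal N(0,\gamma\theta_t)$.
   - Set $f_{t+1}=(1-\gamma)\big(f_t+\alpha_tW(\tau_t,\cdot)\big)+\gamma\eta R_{\pi_t}$.
3. Output $\mathcal B\pi_T$.

Each step combines a damped best response with a random tilt, whose direction is sampled from the current policy. We repeat the algorithm independently and keep the output with the largest value of $Q$.

### 3.4 Theoretical Guarantees

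**Review of previous analysis.** Correlation rounding conditions on $t$ labels and obtains an energy error of order $t^{-1/2}$ per site. Regularity decompositions give a similar trade-off. Accuracy $\epsilon$ then requires a search over about $1/\epsilon^2$ parameters. These arguments bound the energy error separately from the entropy, so they gain nothing from the curvature of the KL term.

**Sharper results and analysis.**

**Theorem 3.5.** Let $\epsilon,\delta\in(0,1/2]$ and $T=\lceil(4/\gamma)\log(10K^4/\epsilon)\rceil$. With probability at least $1-\delta$, the best output $\hat\pi$ of $e^{O(K^4)}\epsilon^{-O(K^2)}\log(1/\delta)$ runs of Algorithm 1 satisfies $Q(\hat\pi)\ge Q^*-\epsilon$. Each run takes $O(Tr(nq)^r)$ operations.

**Theorem 3.6.** Every instance satisfies

$$0\le\log Z-\eta nQ^*\le528K^2\log n+O(K^{12}).$$

Both theorems follow from the two steps below. The proofs are in Appendix A.

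**Part I: Reward errors enter at second order.** Part (a) of the next lemma is the integral form of the decomposition of Zhao et al. (2024). Part (c) is a variant that uses an arithmetic mixture as the intermediate policy.

**Lemma 3.7.** Let $f,v:\Omega\to\mathbb R$, and let $p,\pi$ be policies.

(a) With $i$ uniform in $[n]$,
$$\mathrm{KL}(\pi_f\|\pi_{f+v})=\int_0^1(1-u)\,\mathbb E_i\operatorname{Var}_{a\sim\pi_{f+uv}(\cdot|i)}[v(i,a)]\,du\le\tfrac12\|v\|_\infty^2.$$

(b) The map $f\mapsto\mathrm{KL}(p\|\pi_f)$ is convex, and
$$\mathrm{KL}(p\|\pi_{f+v})=\mathrm{KL}(p\|\pi_f)-\langle p-\pi_f,v\rangle+\mathrm{KL}(\pi_f\|\pi_{f+v}).$$

(c) $\langle p-\pi,v\rangle\le\frac14\mathrm{KL}(p\|\pi)+4\,\mathbb E_{(p+\pi)/2}[v^2]$.

Since $\|R_p-R_\pi\|_\infty\le(r-1)\|p-\pi\|_1$, part (a) and Pinsker's inequality give

$$\mathrm{KL}(\mathcal Bp\|\mathcal B\pi)\le\tfrac12K^2\|p-\pi\|_1^2,\qquad\|\mathcal Bp-\mathcal B\pi\|_1\le K\|p-\pi\|_1.\tag{2}$$

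**Part II: Coverage has an additive cost.** Let $\mathsf P_0$ be the law of the transcript $Y=(\tau_t,\alpha_t)_{t<T}$ of Algorithm 1. The transcript determines every $\pi_t$.

For the analysis only, we define a walk *guided* by a target policy $p$. It uses the same update but different draws. Put $e_t(\tau)=\langle p-\pi_t,W(\tau,\cdot)\rangle$.

- Draw the first entry of $\tau_t$ from $(p+\pi_t)/2$. Independently, draw $u$ uniformly from $[0,1]$, and draw the other $r-2$ entries independently from $up+(1-u)\pi_t$. Call the resulting law $\nu_t$.
- Draw $\alpha_t\sim\mathcal N(e_t(\tau_t)/2,\gamma\theta_t)$.

Let $\mathsf P_p$ be the law of the guided transcript.

**Lemma 3.8.** Let $p$ be a possibly random policy with $\mathrm{KL}(p\|\pi_0)\le K$ and $\mathbb E\,\xi(p)\le\theta_T$. Then the walk guided by $p$ satisfies

$$\mathbb E\,\mathrm{KL}(p\|\pi_T)\le5K\theta_T,\qquad\mathbb E\,\mathrm{KL}(\mathsf P_p\|\mathsf P_0)\le4T+363K^4.$$

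The error therefore falls geometrically, at a constant information cost per step. The algorithm cannot sample from $\nu_t$, because $p$ is unknown. However, $\pi_t$ covers $p$ increasingly well, and the total cost of this mismatch does not grow with $T$.

For Theorem 3.5, we take $p$ to be a maximizer of $Q$. For Theorem 3.6, we take $p=\mathcal B\sigma$ with $\sigma\sim\mu$ and condition on the transcript.

## 4 Approximate Counting and Sampling

### 4.1 Problem Setup

Given an instance and $\epsilon\in(0,1/2]$, the *counting* task is to output $\hat Z\in[(1-\epsilon)Z,(1+\epsilon)Z]$ with probability at least $3/4$. The *sampling* task is to output a configuration whose law is within $\epsilon$ of $\mu$ in total variation.

### 4.2 Theoretical Guarantees

**Theorem 4.1.** Let $\mathsf T=e^{O(K^{12})}n^{O(K^2)}q^{O(r)}$. For every dense spin system, counting takes time $\mathsf T\epsilon^{-2}\operatorname{polylog}(1/\epsilon)$ and sampling takes time $\mathsf T\operatorname{polylog}(1/\epsilon)$. In particular, there is an FPRAS for every fixed $\eta$ and $r$.

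Theorems 3.5 and 3.6 estimate $Z$ within a polynomial factor. Fixing a label only changes $\pi_0$, so the same estimate is available for every partial configuration. This is what the Sinclair–Jerrum reduction requires.

**Remark 4.2 (Comparison with spectral methods).** For $r=q=2$, polynomial time already follows from Koehler et al. (2022), whose algorithm also handles many Ising models that are not dense. Theorem 4.1 allows every arity and alphabet, and its exponent does not depend on $q$.

Large alphabets give a further application. For a graph on $N$ vertices, let $\operatorname{den}(S)$ be the edge density of a vertex set $S$, and consider

$$\Phi_{m,\beta}=\sum_{|S|=m}\exp\big(\beta m\operatorname{den}(S)\big).$$

Barvinok and Della Pella (2020) approximate this sum deterministically in quasi-polynomial time, for fixed $\beta<1$ and $m\ll N$.

**Corollary 4.3.** For every fixed $\beta>0$, there is an FPRAS for $\Phi_{m,\beta}$ in the range $2\le m\le\sqrt N$.

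## 5 Conclusions and Future Work

Phase transitions do not prevent polynomial-time counting or sampling in dense spin systems. The KL term makes approximate mean-field solutions cheap to describe, and on-policy sampling turns the description into a search algorithm.

Two questions remain. One is whether the counting algorithm can be made deterministic. The other is whether time $F(\eta,r)(nq)^{O(r)}$ is possible at constant accuracy, for some function $F$. Theorem 3.4 limits the accuracy of the mean-field estimate, but it is not a lower bound on running time.

## References

- Augeri, F. (2021). A transportation approach to the mean-field approximation. *Probab. Theory Related Fields*.
- Austin, T. (2019). The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*
- Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.
- Barvinok, A. and Della Pella, A. (2020). Testing for dense subsets in a graph via the partition function. *SIAM J. Discrete Math.*
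- Basak, A. and Mukherjee, S. (2017). Universality of the mean-field for the Potts model. *Probab. Theory Related Fields*.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields*.
- Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. *Adv. Math.*
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*.
- Eldan, R. and Gross, R. (2018). Decomposition of mean-field Gibbs distributions into product measures. *Electron. J. Probab.*
- Hardt, M. and Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
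- Jain, V., Koehler, F. and Mossel, E. (2018a). The mean-field approximation: information inequalities, algorithms, and complexity. arXiv:1802.06126.
- Jain, V., Koehler, F. and Mossel, E. (2018b). The vertex sample complexity of free energy is polynomial. arXiv:1802.06129.
- Jain, V., Koehler, F. and Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*. arXiv:1808.07226.
- Jerrum, M. and Sinclair, A. (1993). Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*
- Koehler, F., Lee, H. and Risteski, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*.
- Mallet-Paret, J. (1976). Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. *J. Differential Equations*.
- Risteski, A. (2016). How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods. *COLT*.
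- Sinclair, A. (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.*
- Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*
- Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
- Zhao, H., Ye, C., Gu, Q. and Zhang, T. (2024). Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625.

## A Proofs from Section 3

The standard inequalities (F1)–(F6) are listed in Appendix C.

### A.1 Proof of Theorem 3.4

Let $d=\lfloor\eta^2/625\rfloor\ge4$. In this proof, $c$ and $C$ denote positive constants depending on $\eta$, and we may assume that $n$ is large. We first use labels in $\mathbb R^d$, with $\pi_0(\cdot|i)=\mathcal N(0,I)$ and

$$W((i,a),(j,b))=\sin(\langle a,b\rangle/\sqrt d)\qquad(i\ne j).$$

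Consider the policy that uses $\mathcal N(w,I)$ at every site, where $|w|^2=\sqrt d$. Its divergence from $\pi_0$ is $\sqrt d/2\le\eta/50$. For two independent labels, Gaussian integration gives

$$\mathbb E\sin(\langle a,b\rangle/\sqrt d)=(1+1/d)^{-d/2}e^{-\sqrt d/(d+1)}\sin\tfrac d{d+1}\ge\tfrac14.$$

This policy therefore has $Q\ge0.04$. By (1), every $p$ with $Q(p)<0.02$ has $\mathrm{KL}(p^\otimes\|\mu)\ge0.02\eta n$.

Now suppose that $Q(p)\ge0.02$. Then $U(p)\ge0.02$ and $\mathrm{KL}(p\|\pi_0)\le\eta$. Let $\bar p$ be the average of the laws $p(\cdot|i)$. By (F1), $\mathbb E_{\bar p}|b|^2\le C$. The odd function

$$h(x)=\mathbb E_{b\sim\bar p}\sin(\langle x,b\rangle/\sqrt d)$$

satisfies $\mathbb E_{\bar p}h\ge2U(p)-1/n\ge0.03$. Markov's inequality gives a point $x_0$ with $|x_0|\le C$ and $h(x_0)\ge0.01$. On a half great circle from $-x_0$ to $x_0$, there is then a point $x$ where the projection $v$ of $\nabla h(x)$ onto $x^\perp$ has $|v|\ge c$.

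Let $S(\sigma)$ be the projection onto $x^\perp$ of

$$\frac1{n\sqrt d}\sum_i\sigma_i\cos(\langle x,\sigma_i\rangle/\sqrt d).$$

Under $p^\otimes$, it has mean $v$ and total variance at most $C/n$. So the event $E=\{|S-v|\le C/\sqrt n\}$ has probability at least $1/2$, for suitable $C$.

Under $\mu$, the law of $S$ is rotation invariant in $x^\perp\cong\mathbb R^{d-1}$. Hence $\mu(E)\le Cn^{-(d-2)/2}$. By (F3),

$$\mathrm{KL}(p^\otimes\|\mu)\ge\tfrac{d-2}4\log n-C\ge10^{-4}\eta^2\log n-C.$$

It remains to make the alphabet finite. Fix $n$, and quantize the labels by finite-range maps that converge pointwise to the identity. The partition functions converge by dominated convergence. A maximizer for a quantized instance is a soft best response, so its density relative to the reference is at most $e^{2\eta}$. Lift it to $\mathbb R^d$ with the same density. This preserves its KL term and changes $U$ by $o(1)$. By (1), a sufficiently fine quantization satisfies the claimed bound. ∎

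### A.2 Proof of Lemma 3.7

Let $\Lambda(f)=\mathbb E_i\log\sum_a\pi_0(a|i)e^{f(i,a)}$. Then

$$\mathrm{KL}(p\|\pi_f)=\mathrm{KL}(p\|\pi_0)-\langle p,f\rangle+\Lambda(f).$$

The first derivative of $\Lambda$ in direction $v$ is $\langle\pi_f,v\rangle$, and the second is $\mathbb E_i\operatorname{Var}_{\pi_f(\cdot|i)}[v]$. Moreover,

$$\mathrm{KL}(\pi_f\|\pi_{f+v})=\Lambda(f+v)-\Lambda(f)-\langle\pi_f,v\rangle.$$

These identities give (b), and Taylor's formula gives (a).

For (c), (F2) implies

$$\sum_z\frac{(p(z)-\pi(z))^2}{p(z)+\pi(z)}\le2\sum_z\big(\sqrt{p(z)}-\sqrt{\pi(z)}\big)^2\le2\,\mathrm{KL}(p\|\pi).$$

By Cauchy–Schwarz, $\langle p-\pi,v\rangle\le2\big(\mathrm{KL}(p\|\pi)\,\mathbb E_{(p+\pi)/2}[v^2]\big)^{1/2}$. Now use $2\sqrt{xy}\le x/4+4y$. ∎

### A.3 Proof of Lemma 3.8

Condition on $p$ and on the history before step $t$. Write

$$D_t=\mathrm{KL}(p\|\pi_t),\qquad V_t=\mathbb E_{\nu_t}[e_t^2],\qquad\Delta=R_p-R_{\pi_t},\qquad\kappa=\frac\gamma{1-\gamma}=\frac1{32K^2}.$$

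Differentiating $R$ along the segment from $\pi_t$ to $p$ gives $\Delta(z)=(r-1)\,\mathbb E_{\tau'}e_t(z,\tau')$. Here $\tau'$ is distributed as the last $r-2$ entries under $\nu_t$. By Jensen's inequality, $\mathbb E_{(p+\pi_t)/2}[\Delta^2]\le r^2V_t$. Lemma 3.7(c) and Pinsker's inequality then give

$$\langle p-\pi_t,\eta\Delta\rangle\le\tfrac14D_t+4K^2V_t,\qquad\|\eta\Delta\|_\infty^2\le2K^2D_t.\tag{3}$$

The update can be rewritten as

$$f_{t+1}=\gamma\eta R_p+(1-\gamma)(f_t+v),\qquad v=\alpha_tW(\tau_t,\cdot)-\kappa\eta\Delta.$$

By convexity, $D_{t+1}\le\gamma\xi(p)+(1-\gamma)\mathrm{KL}(p\|\pi_{f_t+v})$. By Lemma 3.7(a,b) and (3),

$$\mathrm{KL}(p\|\pi_{f_t+v})\le D_t-\alpha_te_t(\tau_t)+\alpha_t^2+\kappa\big(\tfrac14D_t+4K^2V_t\big)+2\kappa^2K^2D_t.$$

The conditional mean of $-\alpha_te_t(\tau_t)+\alpha_t^2$ is $-V_t/4+\gamma\theta_t$. So the right side has conditional mean at most $(1+\kappa/2)D_t-V_t/8+\gamma\theta_t$.

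We have $(1-\gamma)(1+\kappa/2)=1-\gamma/2$ and $\mathbb E\,\xi(p)\le\theta_t$. Taking full expectations gives

$$\mathbb ED_{t+1}+\tfrac1{16}\mathbb EV_t\le(1-\gamma/2)\,\mathbb ED_t+2\gamma\theta_t.\tag{4}$$

Since $D_0\le K$ and $2\le5K/4$, induction yields $\mathbb ED_t\le5K\theta_t$. This is the first claim.

Next, put $x_t=\mathbb ED_t/\theta_t$. Dividing (4) by $\theta_t$ and summing gives

$$\sum_{t<T}\frac{\mathbb EV_t}{16\theta_t}\le\sum_{t<T}\big[(1-\gamma/2)x_t-(1-\gamma/4)x_{t+1}+2\gamma\big]\le K+2\gamma T.$$

By convexity, the divergence of $\nu_t$ from the law of $r-1$ independent draws from $\pi_t$ is at most $(r-1)D_t/2$. The shifted Gaussian contributes $V_t/(8\gamma\theta_t)$ on average. The chain rule and $\sum_t\theta_t\le4/\gamma$ now give

$$\mathbb E\,\mathrm{KL}(\mathsf P_p\|\mathsf P_0)\le\frac{10rK}\gamma+\frac2\gamma(K+2\gamma T)\le4T+363K^4,$$

where we used $1/\gamma\le33K^2$. ∎

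### A.4 Proof of Theorem 3.5

Let $p$ maximize $Q$. Then $p=\mathcal Bp$ and $\mathrm{KL}(p\|\pi_0)\le2\eta\le K$. For any policy $\rho$, the Gibbs form of $p$ gives

$$Q^*-Q(\rho)=\eta^{-1}\mathrm{KL}(\rho\|p)-\big[U(\rho)-U(p)-\langle\rho-p,R_p\rangle\big].$$

By Taylor's formula, the bracket has absolute value at most $\frac{r-1}2\|\rho-p\|_1^2$. Take $\rho=\mathcal B\pi_T$. By (2) and Pinsker's inequality,

$$Q^*-Q(\mathcal B\pi_T)\le\tfrac r2K^2\|\pi_T-p\|_1^2\le K^3\,\mathrm{KL}(p\|\pi_T).$$

By Lemma 3.8, the mean of this gap under $\mathsf P_p$ is at most $5K^4\theta_T\le\epsilon/2$. The event $E$ that the output is $\epsilon$-optimal thus has $\mathsf P_p(E)\ge1/2$. By (F3),

$$\log\frac1{\mathsf P_0(E)}\le2(4T+363K^4+\log2)=O\big(K^2\log(1/\epsilon)+K^4\big).$$

It suffices to make $\lceil\log(1/\delta)/\mathsf P_0(E)\rceil$ runs. Direct summation evaluates $R_\pi$ and $Q(\pi)$ in $O(r(nq)^r)$ operations. ∎

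### A.5 Proof of Theorem 3.6

We first show that a typical configuration gives a target with small residual. Write $\sigma^i$ for $\sigma$ with its $i$th label reset to a fixed label in the support of $\pi_0(\cdot|i)$. Then $\|\sigma-\sigma^i\|_1\le2/n$.

**Lemma A.1.** $\mathbb E_{\sigma\sim\mu}\,\xi(\mathcal B\sigma)\le54K^7/n$.

*Proof.* Fix $z\in\Omega$, and let $G(\sigma,z)=R_\sigma(z)-R_{\mathcal B\sigma}(z)$. Define

$$g_\sigma(z')=\int_0^1\mathbb E_{\tau}W(z,\tau,z')\,du,$$

where $\tau$ consists of $r-2$ independent draws from $u\sigma+(1-u)\mathcal B\sigma$. Then $G=(r-1)X/n$, where

$$X=n\langle\sigma-\mathcal B\sigma,g_\sigma\rangle=\sum_iX_i,\qquad X_i=g_\sigma(i,\sigma_i)-\mathbb E_{a\sim\mathcal B\sigma(\cdot|i)}g_\sigma(i,a).$$

We have $|g_\sigma|\le1$ and $|X_i|\le2$. By (2), $\|g_\sigma-g_{\sigma^i}\|_\infty\le2K^2/n$. Hence

$$|X(\sigma)-X(\sigma^i)|\le2+2K+4K^2\le L:=6K^2.$$

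Replacing $g_\sigma$ by $g_{\sigma^i}$ in $X_i$ gives a variable with mean zero given $\sigma_{-i}$. Therefore $|\mathbb E[X_i|\sigma_{-i}]|\le L/n$.

Let $\psi(\lambda)=\mathbb Ee^{\lambda X}$. For $0\le\lambda\le1/L$,

$$\psi'(\lambda)=\sum_i\mathbb E\big[X_i(e^{\lambda X(\sigma)}-e^{\lambda X(\sigma^i)})\big]+\sum_i\mathbb E\big[\mathbb E[X_i|\sigma_{-i}]\,e^{\lambda X(\sigma^i)}\big]\le(4nL\lambda+3L)\psi(\lambda).$$

Thus $\log\psi(\lambda)\le2nL\lambda^2+3L|\lambda|$. This also holds for $\lambda>1/L$, because $|X|\le2n$. The same argument applied to $-X$ covers negative $\lambda$.

If $L\le n$, it follows that $\log\psi(\lambda)\le3nL\lambda^2+3$. If $L>n$, that bound follows directly from $|X|\le2n$. Lemma C.1(c) now gives, for every $z$,

$$\mathbb E_\mu\exp\big(nG(\sigma,z)^2/(144K^4)\big)\le e^4.\tag{5}$$

By Lemma 3.7(a),

$$\xi(\mathcal B\sigma)\le\eta^2\int_0^1(1-u)\,\mathbb E_{z\sim\rho_{\sigma,u}}[G(\sigma,z)^2]\,du,$$

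where each $\rho_{\sigma,u}$ has the form $\pi_f$ with $\|f\|_\infty\le\eta$. For fixed $u$, the joint law of $(\sigma,z)$ therefore has divergence at most $2\eta\le K$ from $\mu\times\pi_0$. By (F1) and (5), $\mathbb E[G^2]\le144K^4(K+4)/n\le432K^5/n$. Finally, $\eta^2/2\le K^2/8$. ∎

Next, we show that a nearly product law has nearly the energy of its marginals.

**Lemma A.2.** Let $P$ be a law on $\mathcal A^n$ with marginal policy $m$, and let $D=\mathrm{KL}(P\|m^\otimes)$. Then

$$n\big(\mathbb E_PU(\sigma)-U(m)\big)\le3r^2(D+1).$$

*Proof.* Let $\rho^i$ agree with $\sigma$ on the sites before $i$ and with $m$ on the others. Put $g_i=R_{\rho^i}(i,\cdot)-R_m(i,\cdot)$, so that $|g_i|\le2$. Let $P_i$ be the conditional law of $\sigma_i$ given $\sigma_{<i}$, and write $m_i=m(\cdot|i)$.

Telescope over the sites. The terms involving $R_m$ have mean zero, since $\mathbb EP_i=m_i$. Lemma C.1(a) and the chain rule give

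$$n\big(\mathbb E_PU(\sigma)-U(m)\big)=\sum_i\mathbb E_P\big[\mathbb E_{P_i}g_i-\mathbb E_{m_i}g_i\big]\le2D+\tfrac12\sum_i\mathbb E_{a\sim m_i}\mathbb E_P[g_i(a)^2].$$

Under $m^\otimes$, the variable $g_i(a)$ has mean zero and bounded differences $2r/n$. By (F6) and Lemma C.1(c), $\mathbb E_{m^\otimes}\exp(ng_i(a)^2/(4r^2))\le\sqrt2$. By (F1), $\mathbb E_P[g_i(a)^2]\le4r^2(D+1)/n$. Substituting proves the claim. ∎

We can now prove the theorem.

*Proof of Theorem 3.6.* The lower bound is (1). Put $\xi_0=54K^7/n$. If $\xi_0>1$, then $|U|\le1/2$ bounds the gap by $\eta n=O(K^8)$. Otherwise, let $T$ be the largest integer with $\theta_T\ge\xi_0$. Then $\theta_T\le2\xi_0$ and $T\le132K^2\log n$.

Draw $\sigma\sim\mu$, and then draw $Y\sim\mathsf P_{\mathcal B\sigma}$. Lemma A.1 allows us to apply Lemma 3.8. Together with (F4), it gives

$$I(\sigma;Y)\le528K^2\log n+363K^4,\qquad\mathbb E\,\mathrm{KL}(\mathcal B\sigma\|\pi_T)\le10K\xi_0.\tag{6}$$

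*Step 1: One label has little influence on the transcript.* Compare the walks guided by $\mathcal B\sigma$ and $\mathcal B\sigma^i$ after a common history. By (2) and joint convexity, their laws for $\tau_t$ have divergence at most $2K^3/n^2$. Their functions $e_t$ differ by at most $2K/n$, so their Gaussian draws have divergence at most $K^2/(2n^2\gamma\theta_t)$.

The law $\mathsf P_{\mathcal B\sigma^i}$ depends only on $\sigma_{-i}$. By (F4), the chain rule, and $\sum_{t<T}\theta_t^{-1}\le4/(\gamma\theta_T)$,

$$\sum_iI(\sigma_i;Y|\sigma_{-i})\le\frac{2K^3T}n+\frac{2K^2}{n\gamma^2\theta_T}=O(K^5).\tag{7}$$

*Step 2: The posterior is nearly a product.* Let $\hat\pi=\mathcal B\pi_T$, which is a function of $Y$. The log-ratio of any two soft best responses is at most $4\eta$ in absolute value. Apply Lemma C.1(b) at each site, and then use (2), Pinsker's inequality and (6):

$$\mathbb E\,\mathrm{KL}(\mathcal B\sigma\|\hat\pi)\le5\eta\xi_0+3\,\mathbb E\,\mathrm{KL}(\mathcal B\mathcal B\sigma\|\mathcal B\pi_T)\le5\eta\xi_0+30K^3\xi_0=O(K^{10}/n).$$

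Let $\mu_Y$ be the law of $\sigma$ given $Y$, let $m_Y$ be its marginal policy, and let $D_Y=\mathrm{KL}(\mu_Y\|m_Y^\otimes)$. The product of the marginals minimizes this divergence among product laws. By (F5), Lemma C.1(b) and (7),

$$\begin{aligned}
\mathbb ED_Y&\le\sum_i\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\sigma_i|\sigma_{-i},Y)\,\|\,\hat\pi(\cdot|i)\big)\\
&\le5\eta\sum_iI(\sigma_i;Y|\sigma_{-i})+3n\,\mathbb E\,\mathrm{KL}(\mathcal B\sigma\|\hat\pi)=O(K^{10}).
\end{aligned}$$

The second line uses $\operatorname{Law}(\sigma_i|\sigma_{-i})=\mathcal B\sigma(\cdot|i)$ as the intermediate distribution.

*Step 3: Combining the bounds.* We have $\log Z=\eta n\,\mathbb E_\mu U-\mathrm{KL}(\mu\|\pi_0^\otimes)$. Also,

$$\mathrm{KL}(\mu\|\pi_0^\otimes)+I(\sigma;Y)=\mathbb E\,\mathrm{KL}(\mu_Y\|\pi_0^\otimes)\ge n\,\mathbb E\,\mathrm{KL}(m_Y\|\pi_0).$$

Applying Lemma A.2 to $\mu_Y$ gives

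$$\log Z\le\eta n\,\mathbb EQ(m_Y)+I(\sigma;Y)+3\eta r^2(\mathbb ED_Y+1)\le\eta nQ^*+528K^2\log n+O(K^{12}).\qquad∎$$

## B Proofs from Section 4

### B.1 Proof of Theorem 4.1

We give the weighted version of the argument of Sinclair and Jerrum (1989).

*Estimates for partial configurations.* Consider the tree of prefixes $v=(a_1,\dots,a_k)$ that have positive reference probability. Let $Z_v$ be the total weight of the configurations extending $v$. It equals $\prod_{i\le k}\pi_0(a_i|i)$ times the partition function of the instance whose first $k$ reference laws are point masses at $v$. That instance has the same $n$, $W$ and $\eta$.

Apply Theorem 3.5 to it with accuracy $1/(2\eta n)$, and estimate its partition function by $e^{\eta nQ(\hat\pi)}$. By Theorem 3.6, this gives $\hat Z_v$ with

$$Z_v/M\le\hat Z_v\le Z_v,\qquad M=e^{O(K^{12})}n^{528K^2}.$$

At the leaves, use the exact weights. Give each estimate failure probability $\epsilon/(200q^n)$. The tree has at most $2q^n$ nodes, so all estimates are valid except with probability $\epsilon/100$. We compute each estimate when it is first needed and store it. This has the same law as computing all of them in advance, so we may condition on their validity.

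*A rapidly mixing walk.* Give the edge from $v$ to its parent the weight $\hat Z_v$. The total edge weight is $S\le nZ$. Consider the lazy random walk on this weighted tree, with stationary law $\varpi$. Let $w\ge Z/M$ be the total weight of the edges at the root. Then

$$\varpi(\text{root})=\frac w{2S}\ge\frac1{2nM},\qquad\varpi(\text{leaves})=\frac Z{2S}\ge\frac1{2n}.$$

Conditioned on the leaves, $\varpi$ equals $\mu$.

We use the canonical-path bound (Sinclair, 1992). Route $\varpi(x)\varpi(y)$ units between each pair $x,y$ along a path of length at most $\ell$. If every directed edge carries at most $\varrho$ times its stationary flow, then the spectral gap is at least $1/(\varrho\ell)$.

Here $\ell\le2n$. The subtree at $v$ has stationary mass at most $nZ_v/S$, and the edge above it has stationary flow $\hat Z_v/(4S)$. Hence $\varrho\le4nM$. Starting from the root, a run of $O(n^2M\log(nM/\epsilon))$ steps therefore ends within $\epsilon/(100nM)$ of $\varpi$ in total variation. Each step needs at most $q+1$ estimates.

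*Sampling.* Make $O(n\log(1/\epsilon))$ independent runs, and return the first endpoint that is a leaf. If there is none, return any configuration. The total variation error is at most $\epsilon$.

*Counting.* By Chebyshev's inequality, $O(nM/\epsilon^2)$ runs estimate both $\varpi(\text{root})$ and $\varpi(\text{leaves})$ within relative error $\epsilon/4$, with probability at least $0.9$. Substitute these estimates into

$$Z=w\,\varpi(\text{leaves})/\varpi(\text{root}).$$

In both cases, multiplying the number of estimates by the cost in Theorem 3.5 gives the stated time. ∎

### B.2 Proof of Corollary 4.3

Use $m$ sites, the vertex set as the alphabet, and uniform $\pi_0$. Put $\eta=\max\{1,4\beta\}$. For $i\ne j$, let $W((i,a),(j,b))$ be $2\beta m/(\eta(m-1))$ times the indicator that $ab$ is an edge. A configuration whose labels are distinct and form the set $S$ then has $\eta mU(\sigma)=\beta m\operatorname{den}(S)$. Hence

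$$\Phi_{m,\beta}=\frac{N^m}{m!}\,Z\,\mu(\text{all labels are distinct}).$$

Given any other labels, each label has conditional probability at most $e^{2\eta}/N$. If $\sqrt N\ge2e^{2\eta}$, the last factor is therefore at least

$$\prod_{i<m}(1-ie^{2\eta}/N)\ge\exp(-e^{2\eta}).$$

This is a positive constant for fixed $\beta$. The sampler of Theorem 4.1 thus estimates that factor to relative error $O(\epsilon)$, and the counting algorithm estimates $Z$. If $\sqrt N<2e^{2\eta}$, enumerate all subsets. ∎

## C Auxiliary Lemmas

We use the following standard facts about probability laws $P,P'$; see, for example, Boucheron et al. (2013).

- **(F1)** $\mathbb E_Pg\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^g$.
- **(F2)** $\|P-P'\|_1^2\le2\,\mathrm{KL}(P\|P')$ and $\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2\le\mathrm{KL}(P\|P')$.
- **(F3)** For every event $E$, $\mathrm{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2$.
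- **(F4)** $I(X;Y)\le\mathbb E\,\mathrm{KL}(\operatorname{Law}(Y|X)\|P')$ for every fixed $P'$.
- **(F5)** For a product law $m^\otimes$, $\mathrm{KL}(P\|m^\otimes)\le\sum_i\mathbb E_P\mathrm{KL}(P(\sigma_i\in\cdot\,|\sigma_{-i})\|m(\cdot|i))$.
- **(F6)** If a function $g$ of $n$ independent variables changes by at most $c$ when one variable changes, then $\mathbb Ee^{\lambda(g-\mathbb Eg)}\le e^{\lambda^2nc^2/8}$.

**Lemma C.1.**

(a) If $|g|\le b$, then $\mathbb E_Pg\le\mathbb E_{P'}g+b\,\mathrm{KL}(P\|P')+\mathbb E_{P'}[g^2]/b$.

(b) Let $\eta\ge1$. If $p$ and $m$ have the same support and $|\log(p/m)|\le4\eta$ there, then $\mathrm{KL}(P\|m)\le5\eta\,\mathrm{KL}(P\|p)+3\,\mathrm{KL}(p\|m)$.

(c) If $\mathbb Ee^{\lambda X}\le e^{a\lambda^2+b}$ for all real $\lambda$, then $\mathbb Ee^{X^2/(8a)}\le\sqrt2\,e^b$.

*Proof.* For (a), apply (F1) to $g/b$, and use $e^x\le1+x+x^2$ for $|x|\le1$.

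For (b), let $g=\log(p/m)$. Then $\mathrm{KL}(p\|m)=\mathbb E_p[g+e^{-g}-1]$. Since $x+e^{-x}-1\ge x^2/(2+|x|)$ for all real $x$, we get $\mathbb E_p[g^2]\le(2+4\eta)\mathrm{KL}(p\|m)$. Now write $\mathrm{KL}(P\|m)=\mathrm{KL}(P\|p)+\mathbb E_Pg$, and apply (a) with $P'=p$ and $b=4\eta$.

For (c), average the hypothesis over $\lambda\sim\mathcal N(0,1/(4a))$. ∎
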